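# A SHORT CONVERGENCE PROOF FOR DF-LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training a linear self-attention layer on histogram tasks leads to df-linear networks, in which a diagonal layer feeds a fully connected one. The main theorem of *Towards Analyzing Self-Attention via Linear Neural Networks* gives an exponential rate for gradient flow on these networks from almost every initialization. Its proof solves a nonlinear planar system in closed form, case by case. We prove the theorem by differentiating two quantities: the loss and one linear function of the weights. Both are damped by the same factor, so an upper bound on the linear function forces the loss to decay. The resulting estimate has an explicit constant, holds from time zero and needs no polynomial factor. It also closes a gap in the original proof for negative imbalance.

## 1 INTRODUCTION

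Linear neural networks are a standard model of nonconvex training, and they also arise inside simplified transformers. Anonymous (n.d.), which we call the source paper, relates linear self-attention on counting tasks to the objective

$$\ell(Q,v)=\tfrac12\|Q\,\mathrm{Diag}(v)-M\|_F^2 .$$

Its main result, Theorem 1, says that gradient flow drives $\ell$ to zero at an explicit exponential rate, unless the initialization lies in an explicit null set.

The objective splits into terms $\frac12\|vq-m\|^2$, where $v$ is a scalar and $q,m$ are vectors. Earlier work treats such a term in one of two ways. The first is to integrate the flow exactly (Anonymous, n.d.; Kunin et al., 2024). This reaches every initialization, but it needs nonlinear changes of variables, a Riccati equation and case distinctions. The second is to bound the instantaneous decay rate from below (Min et al., 2021; Zhang & Peyré, 2026). This is shorter, but it restricts the initialization. The available lower bound on the rate is $2v^2$, and $v$ can cross zero or stay near zero for a long time.

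We control the *integral* of $v^2$ instead. For the constant $\lambda$ that appears in the desired rate, the function $u=m^Tq+\lambda v$ satisfies $\dot u=(\lambda-v^2)u$. Since $u$ is bounded, $\int_0^t v^2\ge\lambda t-\mathcal O(1)$, and this gives the theorem. The full proof is in Section 4.

## 2 PRELIMINARIES

### 2.1 Notations

We write $[d]=\{1,\dots,d\}$ and use a dot for the time derivative. Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. The columns of $Q,M\in\mathbb R^{d\times d}$ are $q_i,m_i$, and the entries of $v\in\mathbb R^d$ are $v_i$. Thus

$$\ell=\sum_{i\in[d]}\ell_i,\qquad \ell_i=\tfrac12\|v_iq_i-m_i\|^2 .$$

We assume $m_i\neq0$, as the source paper does when it divides by $\|m_i\|$.

### 2.2 Gradient Flow

Gradient flow is the equation $\dot\theta=-\nabla\ell(\theta)$ for $\theta=(Q,v)$. Along it $\dot\ell=-\|\dot\theta\|^2$, so Cauchy–Schwarz gives $\|\theta(t)-\theta(0)\|\le\sqrt{t\,\ell(0)}$. The solution therefore exists for all $t\ge0$.

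## 3 FROM SELF-ATTENTION TO DF-LINEAR NETWORKS

We recall how the source paper arrives at $\ell$. Let the rows of $X$ be the one-hot encodings of a string, and let $h$ be its vector of symbol counts. A histogram task has target $XMh$ for a fixed matrix $M$. Since $X^TX=\mathrm{Diag}(h)$, linear self-attention outputs

$$XQX^TXv=XQ\,\mathrm{Diag}(v)\,h .$$

The task is therefore solved when $\ell=0$. To transfer rates from $\ell$ to the transformer loss, the source paper uses an empirically supported hypothesis, its Assumption 3.1. That hypothesis is not part of the main theorem, and we neither use nor prove it.

## 4 CONVERGENCE OF DF-LINEAR NETWORKS

The rate is expressed through the following constants, all determined by $M$ and the initialization:

$$\beta_i=\|q_i(0)\|^2-v_i(0)^2,\qquad \delta_i=\frac{\beta_i}{\|m_i\|},\qquad \rho_i=\sqrt{1+\frac{\delta_i^2}{4}}+\frac{\delta_i}{2},\qquad \bar\rho_i=\frac1{\rho_i}.$$

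Put $\lambda_i=\|m_i\|\bar\rho_i$ and $\alpha=\min_i\lambda_i$. Because $\rho_i-\bar\rho_i=\delta_i$, the number $\lambda_i$ is the positive root of

$$\lambda_i(\lambda_i+\beta_i)=\|m_i\|^2. \tag{1}$$

Finally, let

$$u_i(t)=m_i^Tq_i(t)+\lambda_iv_i(t),\qquad U_i=\|m_i\|\sqrt{\lambda_i+\beta_i}+\lambda_i^{3/2}.$$

The source paper asserts that

$$\ell(t)=\mathcal O\Big(d\max_i\|m_i\|^2\,t^\gamma e^{-2\alpha t}\Big)\quad\text{for}\quad t>T=\max_i\ln\left(\bar\rho_i^2\left|\frac{\rho_i\|m_i\|v_i(0)-m_i^Tq_i(0)}{u_i(0)}\right|\right), \tag{2}$$

where $\gamma=1$ if some $\delta_i$ vanishes and $\gamma=0$ otherwise. We prove a stronger statement, in which $T$ and $\gamma$ do not appear.

**Theorem 1.** *Suppose that $u_i(0)\ne0$ for every $i\in[d]$, and let*

$$C=\max_i\ \frac{\ell_i(0)}{\|m_i\|^2}\max\left\{1,\frac{U_i^2}{u_i(0)^2}\right\}.$$

*Then gradient flow on $\ell$ satisfies*

$$\ell(t)\le C\,d\max_i\|m_i\|^2\,e^{-2\alpha t}\qquad\text{for all }t\ge0 .$$

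*In particular, (2) holds.*

*Proof.* Fix a column $i$ and drop its index from every symbol except $\ell_i$. The flow is

$$\dot q=v(m-vq),\qquad \dot v=q^T(m-vq).$$

Since $q^T\dot q=v\dot v$, we have $\|q\|^2=v^2+\beta$ at all times. Using this, and $\|m\|^2-\lambda\beta=\lambda^2$ from (1), we compute

$$\dot\ell_i=-\|\dot q\|^2-\dot v^2\le-\|\dot q\|^2=-2v^2\ell_i, \tag{3}$$

$$\dot u=v\|m\|^2-v^2m^Tq+\lambda\big(m^Tq-v^3-\beta v\big)=(\lambda-v^2)\,u. \tag{4}$$

Equation (4) gives $u(t)=u(0)\exp\big(\lambda t-\int_0^tv^2\big)$. Integrating (3) therefore yields

$$\ell_i(t)\le\ell_i(0)\exp\Big(-2\int_0^tv^2\Big)=\ell_i(0)\,\frac{u(t)^2}{u(0)^2}\,e^{-2\lambda t}. \tag{5}$$

It remains to bound $u$. Whenever $v^2\le\lambda$, we have $\|q\|^2\le\lambda+\beta$, and so $|u|\le\|m\|\|q\|+\lambda|v|\le U$. Hence whenever $u^2>U^2$, we have $v^2>\lambda$, and $u^2$ is decreasing by (4). It follows that $u(t)^2\le\max\{u(0)^2,U^2\}$ for all $t\ge0$. Now (5) gives $\ell_i(t)\le C\|m_i\|^2e^{-2\lambda_it}$, and we sum over $i$. □

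**Remark 1.** The first three items compare Theorem 1 with the original statement. The last two are further consequences of (4).

1. ***Bad initializations.*** The hypothesis is necessary. If $u(0)=0$ in column $i$, then $u\equiv0$ by (4). Hence $m^Tq=-\lambda v$, and at all times
$$2\ell_i=\|m\|^2+2\lambda v^2+v^2\|q\|^2\ge\|m\|^2 .$$

2. ***The printed hypothesis.*** The source paper prints its condition as $m_i^Tq_i(0)+\bar\rho_iv_i(0)\ne0$, which omits a factor $\|m_i\|$ from the second term. Its proof uses $u_i(0)\neq0$, and its time $T$ is defined only under that condition. So Theorem 1 covers every case in which (2) asserts anything. The factor matters: $d=1$, $m=2$, $q(0)=1$, $v(0)=-1$ satisfies the printed condition but has $u(0)=0$.

3. ***The constant.*** Our $C$ depends on the initialization, as do the constants hidden in (2), which come from $c_5$ and $c_6$ in the source paper's appendix. This is unavoidable. Take $d=1$, $m=1$ and $(q(0),v(0))=(-\varepsilon,2\varepsilon)$. As $\varepsilon\to0$, we have $T\to\ln3$ and $\alpha\to1$. Yet $\ell(t)\to\frac12$ for each fixed $t$, because the origin is stationary.

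4. ***Limit of the weights.*** Under the hypothesis of Theorem 1, $vq\to m$ in each column. By (1),
$$(v^2-\lambda)(v^2+\lambda+\beta)=\|vq\|^2-\|m\|^2\to0 .$$
As $\lambda+\beta>0$, this gives $v^2\to\lambda$. Hence $vu=m^T(vq)+\lambda v^2\to\|m\|^2+\lambda^2>0$. Since $u$ keeps its sign, $v\to v_\infty=\operatorname{sign}(u(0))\sqrt\lambda$ and $q\to m/v_\infty$.

5. ***Sharpness.*** The component $q_\perp$ of $q$ orthogonal to $m$ obeys $\dot q_\perp=-v^2q_\perp$. Comparing this with (4) gives
$$2\ell_i\ge v^2\|q_\perp\|^2=(vu)^2\,\frac{\|q_\perp(0)\|^2}{u(0)^2}\,e^{-2\lambda t}.$$
By item 4, $\ell_i(t)=\Theta(e^{-2\lambda_it})$ whenever $q_i(0)$ is not a multiple of $m_i$.

## 5 THE SPECIAL DYNAMICAL SYSTEM REVISITED

The source paper deduces its main theorem from its Theorem 2, which concerns a planar system. Our proof does not need that result. We treat it here because the same idea applies, and because its stated rate needs a correction when $c<0$.

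**Theorem 2.** *Let $c_1>0$, $c\in\mathbb R$, $\rho=\sqrt{1+c^2/4}+c/2$ and $\bar\rho=1/\rho$. Consider the solution of*

$$\dot y=c_1(x-x^2y),\qquad \dot x=c_1(y-x^3-cx)$$

*starting at $(x_0,y_0)$. If $y_0+\bar\rho x_0=0$, then $(x,y)\to(0,0)$. Otherwise $(x,y)\to\pm(\sqrt{\bar\rho},\sqrt\rho)$, and as $t\to\infty$,*

$$|1-xy|+|\bar\rho-x^2|=\begin{cases}\mathcal O(e^{-2\bar\rho c_1t})&\text{if }c>0,\\ \mathcal O(t\,e^{-2c_1t})&\text{if }c=0,\\ \mathcal O(e^{-(\rho+\bar\rho)c_1t})&\text{if }c<0.\end{cases}$$

*Proof.* Rescale time so that $c_1=1$. Put $u=y+\bar\rho x$, $w=\rho x-y$ and $z=1-xy$. Using $\rho-\bar\rho=c$, we find

$$\dot u=(\bar\rho-x^2)u,\qquad \dot w=-(\rho+x^2)w,\qquad \dot z=uw-2x^2z .$$

With $E(t)=\exp(-\int_0^tx^2)\le1$, these equations integrate to

$$u=u_0e^{\bar\rho t}E,\qquad w=w_0e^{-\rho t}E,\qquad z=E^2\Big(z_0+u_0w_0\int_0^te^{-cs}\,ds\Big). \tag{6}$$

The pair $(u,w)$ is an invertible linear function of $(x,y)$. So the solution exists for all $t\ge0$, and it tends to the origin if $u_0=0$.

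Suppose $u_0\ne0$. The quantity $|u|$ can grow only while $x^2<\bar\rho$. At such times the identity $u=(\rho+\bar\rho)x-w$ gives $|u|\le(\rho+\bar\rho)\sqrt{\bar\rho}+|w_0|$. Hence $u$ and $x$ are bounded, and $E=\mathcal O(e^{-\bar\rho t})$.

The three rates for $z$ now follow from (6). They carry over to $\rho x^2-1=xw-z$, because $xw=\mathcal O(e^{-(\rho+\bar\rho)t})$. Finally, $x$ is continuous, $x^2\to\bar\rho$ and $xy\to1$, which gives the limit. □

**Remark 2.** The source paper states the rate $e^{-2\bar\rho c_1t}$ for every $c\ne0$. This fails when $c<0$ and $u_0w_0\neq0$. In that case $u$ has a nonzero limit, so (6) shows that $|1-xy|=\Theta(e^{-(\rho+\bar\rho)c_1t})$, and $\rho+\bar\rho<2\bar\rho$. The step at fault, in its Appendix A.2, treats $|c_3e^{cc_1t}-1|$ as $\mathcal O(e^{cc_1t})$.

The original proof of Theorem 1 bounds the loss by the absolute values of these two residues. It therefore does not reach the stated exponent for columns with $\delta_i<0$, and it picks up the factor $t$ when $\delta_i=0$. Estimate (5) avoids both problems by working with the loss itself.

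## 6 ADDITIONAL RELATED WORK

The splitting into columns, the exponent $\alpha$ and the exceptional set are taken from the source paper. The linear forms $u$ and $w$ of Section 5 also occur there, in the denominator of an auxiliary quantity. Its proof solves a Riccati equation for $y/x$ and a second equation for that quantity. It then handles a possible pole, four ranges of the initial ratio, two exceptional lines and the coordinate axes. The proof in Section 4 needs none of these steps.

Kunin et al. (2024) solve the single-column flow exactly, through hyperbolic and spherical coordinates and Riccati and Bernoulli equations. They describe the basins of attraction using the sign of a quantity equal to our $u(0)$. Thus neither this linear form nor the limit in Remark 1 is new.

Conservation of $\|q\|^2-v^2$ is classical (Saxe et al., 2014; Du et al., 2018). Inequality (3) is an instance of the instantaneous-rate bound of Min et al. (2021). For one column with $d\ge2$, their global theorem needs either $\beta<0$ or $\|v(0)q(0)-m\|<\|m\|$. Their local rates approach $2\lambda$ along trajectories already known to converge. Zhang & Peyré (2026) treat much more general losses under a conserved spectral gap condition. For one column with $d\ge2$ that gap is $\max\{-\beta,0\}$, so their theorem applies when $\beta<0$ and gives the exponent $2|\beta|<2\lambda$.

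Once the conservation law is substituted, the column flow is a linear system plus the scalar damping $-v^2(q,v)$, and $u$ is its coordinate along the top eigenvector. Following eigen-coordinates under a common damping is a familiar device for the flow of Oja (1982). Our contribution is step (5), which reads the accumulated decay of the loss off the bounded coordinate $u$. We are not aware of an earlier proof along these lines.

## 7 CONCLUSION

The convergence theorem for df-linear networks follows from one conservation law, the two derivatives (3) and (4), and a bound on $u$. The argument treats all signs of the imbalance and all admissible initializations at once, and its exponent is generically exact for $d\ge2$. It relies on the columns evolving independently, which fails for the full transformer loss. A substitute for $u$ in that setting would be a natural route to removing Assumption 3.1 of the source paper.

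## REFERENCES

Anonymous. Towards analyzing self-attention via linear neural networks. Manuscript under double-blind review, n.d.

Simon S. Du, Wei Hu, and Jason D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *Advances in Neural Information Processing Systems*, 2018.

Daniel Kunin, Allan Raventós, Clémentine Dominé, Feng Chen, David Klindt, Andrew Saxe, and Surya Ganguli. Get rich quick: Exact solutions reveal how unbalanced initializations promote rapid feature learning. In *Advances in Neural Information Processing Systems*, 2024. arXiv:2406.06158.

Hancheng Min, Salma Tarmoun, René Vidal, and Enrique Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351, 2021.

Erkki Oja. A simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 15:267–273, 1982.

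Andrew M. Saxe, James L. McClelland, and Surya Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. In *International Conference on Learning Representations*, 2014.

Stephen Zhang and Gabriel Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.
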